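# The Probability that a Non-Compact Suffix Tree Is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-compact suffix tree of a random string of length $n$ is known to have about $n^2/2$ nodes on average. We ask how likely it is to be smaller, for strings from a fixed memoryless source on a finite alphabet with at least two letters. We determine the whole lower tail of the size, in terms of its mean and variance, up to a polylogarithmic error in the exponent. The tail is Gaussian up to a critical deviation $n^{2/3+o(1)}$, beyond which it is caused mainly by one long repeat. For each fixed $0<d<1/2$ we also find, up to a constant factor, the probability that the tree has at most $dn^2$ nodes. For $\sigma$ equiprobable letters it is $\Theta(n^{1+1/\beta}\sigma^{-\beta n})$, where $\beta=\sqrt{1-2d}$.

## 1 Introduction

The suffix tree, which goes back to Weiner [15], stores all suffixes of a string and is a basic tool of text indexing. Its compact version has linear size. The non-compact version has a node for every distinct substring, so its size is essentially the *complexity* of the string, that is, the number of its distinct substrings.

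Vásárhelyi [14, Theorem 4] proved that the non-compact suffix tree of a uniformly random string has at least $dn^2$ nodes in expectation, for some $d>0$ and all large $n$. This is the theorem that we strengthen.

Much more is known about the expectation. Janson, Lonardi and Szpankowski [10] showed that the expected complexity is $\binom{n+1}{2}-O(n\log n)$ for strongly mixing sources. For uniformly random strings they determined it up to $O(\sqrt{n\log n})$. Jacquet [9] gave another analysis, and Gheorghiciuc and Ward [7] treated substrings of a given length. Godbole [8] recently returned to the expectation and asked about the concentration around it.

These results do not give the probability that the quadratic bound fails. Markov's inequality and [10] bound it by $O(n^{-1}\log n)$ for fixed $d<1/2$. We show that it is exponentially small, and we find both the exponential rate and the polynomial factor. We deduce this from an estimate of the entire lower tail, valid for every memoryless source, together with a description of the strings responsible for it.

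The tail has a transition of the kind that Nagaev [12] found for sums of independent variables with stretched exponential tails. Brosset, Klein, Lagnoux and Petit [2] give the variational form of the rate in that setting. Our problem has no independent summands, and a long repeat plays the role of their one large summand.

The proofs borrow several ideas. Long repeats are described by pointers, as in the method of Ziv and Lempel [16], and their structure is read off from Rauzy graphs [13]. For short repeats we use a covariance identity of Chatterjee [4] and his method of differentiating the moment generating function [3].

## 2 Preliminaries

We first fix the model and the notation.

**Definition 1.** Let $\Sigma$ be an alphabet of size $\sigma\ge2$ with fixed letter probabilities $p_a>0$. A *random string* $S$ of length $n$ has independent letters with this distribution. The source is *uniform* if all $p_a$ are equal. Put
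$$p=\max_a p_a,\qquad q=\min_a p_a,\qquad \kappa=\log(1/p),\qquad \eta=-\sum_a p_a\log p_a .$$
For a word $w$, let $\pi(w)$ be the product of the probabilities of its letters. We write $S[i]$ for the $i$th letter and $S[i,j]$ for the substring on the interval $[i,j]$.

Logarithms are natural, and $n$ is always sufficiently large. Constants depend only on the source, and on $d$ where it appears. We write $\tilde O(g)$ for $O(g\log^c n)$ with some constant $c$.

**Definition 2.** The *non-compact suffix tree* of $S$ has a root, one node for each distinct nonempty substring, and one leaf for each nonempty suffix followed by an end marker. The parent of a node is obtained by deleting its last symbol. Let $N$ be the number of nodes, and let $V=\operatorname{Var}N$.

**Definition 3.** An interval $[i,j]$ is a *copy with shift* $s$, where $1\le s<i$, if $S[i,j]=S[i-s,j-s]$. Let $r_k$ be the number of intervals of length $k$ that are copies, and put $R=\sum_k r_k$. Let $H$ be the greatest length of a copy, that is, the length of the longest repeated substring.

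Every subinterval of a copy is a copy. An interval is not a copy exactly when it is the first occurrence of its substring. This gives the following.

**Observation 1.** *There are $D_k=n-k+1-r_k$ distinct substrings of length $k$, and*
$$N=\binom{n+2}{2}-R .$$
*The least possible value of $N$ is $2n+1$, attained by the constant strings.*

For example, the copies in $abaab$ are $[3,3]$, $[4,4]$, $[5,5]$ and $[4,5]$, so $H=2$ and $N=17$.

Short and long copies behave differently, so we separate them.

**Definition 4.** Let $K=\lceil\log^2n\rceil$ and $b=K^2$. A word or interval is *short* if its length is at most $K$, and *long* otherwise. Put
$$R_0=\sum_{k\le K}r_k,\qquad R_1=\sum_{k>K}r_k,\qquad W=R_0-\mathbb ER_0 .$$
Let $U$ be the union of the long copies. Put $h=H$ if $U\neq\emptyset$ and $h=0$ otherwise, and let $v=|U|-h$.

**Observation 2.**

(i) *Changing one letter changes $R_0$ by at most $b$.*

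(ii) *Given the letters outside an interval $J$, the probability that $J$ is a copy with a given shift is at most $p^{|J|}$. Hence $\mathbb P(U\ne\emptyset)\le n^2p^K$, $\mathbb ER_1=o(1)$ and $\operatorname{Var}W=V+o(1)$.*

(iii) *If $Y$ is obtained from $S$ by deleting a copy of length $\ell\le n-K$, then $|R_0(S)-R_0(Y)-K\ell|\le b$. Here the same $K$ is used for both strings.*

Indeed, a string $x$ of length at least $K$ has $R_0(x)=K|x|-\binom K2-f(x)$, where $f(x)$ counts its distinct short substrings. A position lies in at most $b$ short intervals, which gives (i). In (ii), the letters in $J$ are determined from left to right, and $n^2p^K$ is smaller than every power of $1/n$.

For (iii), the first occurrence of a word in $S$ is not inside the copy. So a word occurring in only one of $S$ and $Y$ has an occurrence crossing a border of the copy in $S$, or the junction in $Y$. Each of these places is crossed by at most $\binom K2$ short intervals.

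We use two standard estimates, for which see [1]. Suppose that a function $g$ of $n$ independent variables changes by at most $L$ when one variable is changed. Then $\mathbb Ee^{s(g-\mathbb Eg)}\le e^{s^2nL^2/8}$ for all real $s$. Consequently,
$$\operatorname{Var}g\le \frac{nL^2}4,\qquad \mathbb P(|g-\mathbb Eg|\ge y)\le2e^{-2y^2/(nL^2)},\qquad |\mathbb E_Qg-\mathbb Eg|\le L\sqrt{\frac{n\operatorname{Ent}Q}2}. \tag{1}$$
Here $Q$ is any probability measure, and $\operatorname{Ent}Q=\mathbb E_Q\log(dQ/d\mathbb P)$. Also, a binomial variable $B$ satisfies
$$\mathbb P(B\ge2\,\mathbb EB+r)\le e^{-r},\qquad \mathbb P(B\le \tfrac12\mathbb EB-r)\le e^{-r}. \tag{2}$$

**Definition 5.** For $t,\ell\ge0$, with $y_+=\max(y,0)$, put
$$F_t(\ell)=\kappa\ell+\frac{(t-\ell^2/2)_+^2}{2V},\qquad I(t)=\min_{\ell\ge0}F_t(\ell),\qquad t_c=3\Big(\frac{\kappa V}2\Big)^{2/3}.$$
Let $\ell_t=0$ for $t\le t_c$. For $t>t_c$, let $\ell_t$ be the largest root of $\ell(t-\ell^2/2)=\kappa V$.

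Informally, a copy of length $\ell$ costs $\kappa\ell$ and removes about $\ell^2/2$ nodes, while the rest of the deviation has a Gaussian cost. Lemma 8 will show that $I(t)=F_t(\ell_t)$. In particular, $I(t)=t^2/(2V)$ for $t\le t_c$.

## 3 Main results

The following theorems hold for every source as in Definition 1. We write $\mathcal E_t$ for the event $N\le\mathbb EN-t$.

**Theorem 1.** *There is a constant $C$ such that $n\log^{-C}n\le V\le n\log^Cn$ and the following estimates hold uniformly in $t$.*

(a) *For $0\le t\le\mathbb EN-(2n+1)$,*
$$-\log\mathbb P(\mathcal E_t)=I(t)+O(\log^Cn).$$

(b) *For $0\le t\le n\log^{-C}n$,*
$$-\log\mathbb P(N\ge\mathbb EN+t)=\frac{t^2}{2V}+O\Big(\Big(1+\frac{t^3}{n^2}\Big)\log^Cn\Big).$$

Part (a) covers every possible deviation below the mean. The next theorem shows that at $t_c=n^{2/3+o(1)}$ the longest repeat jumps from polylogarithmic length to length about $(4\kappa V)^{1/3}$.

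**Theorem 2.** *There is a constant $C$ with the following property. Let $0\le t\le\mathbb EN-(2n+1)$. Conditionally on $\mathcal E_t$, with probability at least $1-1/n$, we have $v\le\log^Cn$ and*

(a) *$H\le\log^Cn$, if $t\le t_c-n^{1/3}\log^Cn$;*

(b) *$|H-\ell_t|\le(1+\sqrt{n/t})\log^Cn$, if $t\ge t_c+n^{1/3}\log^Cn$.*

We do not evaluate $V$ beyond logarithmic factors. On the quadratic scale of [14] this is not needed, and the answer is explicit.

**Theorem 3.** *Fix $0<d<1/2$ and put $\beta=\sqrt{1-2d}$. Let $\nu=2$ if the source is uniform, and $\nu=1$ otherwise. Then*
$$\mathbb P(N\le dn^2)=\Theta\big(n^{\nu+(1/\beta-1)\kappa/\eta}\,p^{\beta n}\big).$$
*In particular, the number of strings of length $n$ over $\sigma$ letters whose non-compact suffix tree has at most $dn^2$ nodes is $\Theta\big(n^{1+1/\beta}\sigma^{(1-\beta)n}\big)$.*

## 4 Proofs

We first derive Theorem 3 from Theorems 1 and 2 and from Lemmas 1, 2 and 8 below. None of their proofs uses Theorem 3.

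*Proof of Theorem 3.* The event $N\le dn^2$ says that $R$ reaches a threshold of the form $\beta^2n^2/2+O(n)$. Put
$$\ell^*=\beta n-\Big(\frac1\beta-1\Big)\frac{\log n}{\eta}.$$
We have to show that its probability is $\Theta(n^\nu p^{\ell^*})$.

Fix an interval $J$ of length $\ell=\beta n+\tilde O(1)$, and let $Y$ be $S$ with $J$ deleted. Then $Y$ is a random string of length $n-\ell$. Call it *balanced* if $|R_0(Y)-\mathbb ER_0(Y)|\le n$. By (1), this fails with probability at most $2e^{-2n/b^2}$. Lemma 2 and Observation 2(ii) give $\mathbb ER_0(Y)=(1-\beta)n\log n/\eta+O(n)$.

If $J$ is a copy and $Y$ is balanced, Observation 2(iii) therefore yields
$$R_0(S)+\binom{\ell-K+1}2=\frac{\ell^2}2+R_0(Y)+O(n)=\frac{\beta^2n^2}2+\beta n(\ell-\ell^*)+O(n). \tag{3}$$
The binomial coefficient counts the long subintervals of $J$, so the left side is at most $R(S)$.

*Upper bound.* By Lemma 2, our event is $\mathcal E_t$ with $t=\beta^2n^2/2+O(n\log n)$. Lemma 8 gives $0\le t-\ell_t^2/2\le t_c$, so $\ell_t=\beta n+\tilde O(1)$. By Theorem 2, at the cost of a factor 2 we may add the conditions $H=\beta n+\tilde O(1)$ and $v=\tilde O(1)$.

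Let $J$ be a longest copy. By Observation 2(ii), the probability that some copy of such a length leaves an unbalanced string is at most
$$2n^3p^{\beta n-\tilde O(1)}e^{-2n/b^2}=o(p^{\ell^*}).$$
In the balanced case, Lemma 1 shows that $R(S)$ exceeds the left side of (3) by at most $v^2=\tilde O(1)$. Hence $H\ge\ell^*-O(1)$.

It remains to check that $\mathbb P(H\ge\ell)=O(n^\nu p^\ell)$ for $\ell=\Theta(n)$. For the uniform source, take a union bound over the starting point and the shift.

For any other source, $\theta=\sum_ap_a^2/p<1$. A copy of length $\ell$ with shift $s$ requires $S$ to be constant on $\min(s,\ell)$ disjoint sets, whose sizes $c_i\ge2$ satisfy $\sum(c_i-1)=\ell$. Its probability is
$$\prod_i\sum_ap_a^{c_i}\le p^\ell\theta^{\min(s,\ell)}.$$
Summing over the shift and the starting point gives $O(np^\ell)$.

*Lower bound.* Let $\ell=\lceil\ell^*\rceil+C_1$, where $C_1$ is a large integer constant. Consider the pairs $(j,s)$ with $s+2\le j\le n-\ell+1$, taking $s>K$ for the uniform source and $s=1$ otherwise. There are $\Theta(n^\nu)$ such pairs. Let $\mathcal A_{j,s}$ be the event that

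- $J=[j,j+\ell-1]$ is a copy with shift $s$;
- $Y$ is balanced and has no long copy;
- $S[j-1]\ne S[j-1-s]$, and the letter $S[j-1]$ has probability $p$.

The last two conditions depend only on $Y$, and they hold with probability bounded away from zero. Given such a $Y$, the first has probability exactly $p^\ell$. By (3), $\mathcal A_{j,s}$ implies $N\le dn^2$ if $C_1$ is large enough. So it suffices to show that these events are disjoint.

Suppose that $\mathcal A_{j,s}$ and $\mathcal A_{j',s'}$ both hold, with $j'\le j$. The prefix $S[1,j-1]$ has no long copy, so $j-j'\le K$. Thus $[j,j+K]$ lies in both copies. In the uniform case its content occurs within that prefix at both $j-s$ and $j-s'$, which forces $s=s'$. In the other case $s=s'=1$ anyway. Now $j'<j$ would give $S[j-1]=S[j-1-s]$, so $j'=j$. $\square$

We turn to the lemmas. The first says that long copies are most effective when they all lie in one copy. Its middle step is essentially the known shape of the complexity function of a finite word [5, 11], and we include the argument.

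**Lemma 1.** *If $U\ne\emptyset$, then*
$$R_1\le\binom{h-K+1}2+v\min(v,h)\le\frac12\Big(h+\frac{3v}4\Big)^2,$$
*and $U$ is the union of at most $5+2v/K$ long copies.*

*Proof.* For $K<k\le h+1$ put $\varepsilon_k=r_k-(h-k+1)$. These numbers are nonnegative, and $\varepsilon_{h+1}=0$. No copy of length $K+1$ starts at one of the last $K$ points of $U$, so $\varepsilon_{K+1}\le v$. By Observation 1,
$$\varepsilon_k-\varepsilon_{k+1}=D_{k+1}-D_k .$$

For $K<k\le h$ consider the Rauzy graph. Its vertices are the substrings of length $k$, and each substring of length $k+1$ is an edge from its prefix to its suffix. Reading $S$ gives a walk through all vertices and edges, and this walk repeats a vertex. So the graph is connected and contains a directed cycle, which gives $D_{k+1}\ge D_k$.

Suppose that equality holds. Then this cycle, of length $s$ say, is the only cycle of the underlying multigraph. All other edges are bridges, and the walk cannot return after crossing one. Hence the walk visits each vertex off the cycle once, and its visits to the cycle are consecutive. The copies of length $k$ correspond to these visits after the first $s$, and all of them have shift $s$. Their union is a copy of length $r_k+k-1\le h$, so $\varepsilon_k=0$.

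Thus $\varepsilon_k$ decreases strictly until it vanishes. At most $\min(v,h)$ terms are nonzero, and each is at most $v$. This proves the first inequality. The second follows from $\frac32hv+\frac9{16}v^2\ge2v\min(v,h)$.

Finally, take a longest copy $J$ and a minimal family of long copies covering $U\setminus J$. By minimality, no point lies in three members. A member meeting $J$ contains an endpoint of $J$, so there are at most four such members. The others lie in $U\setminus J$, so there are at most $2v/K$ of them. $\square$

The next estimate is of a known kind, compare [9, 10]. We prove it for completeness.

**Lemma 2.** $\mathbb ER=n\log n/\eta+O(n)$.

*Proof.* We have $R=\sum_{i\ge2}L_i$, where $L_i$ is the number of copies starting at $i$. Extend $S$ to an infinite random string. Fix $i$, put $w_k=S[i,i+k-1]$, and let $\tau$ be the first $k$ with $\pi(w_k)\le1/i$. Then $\tau=O(\log i)$, and Wald's identity gives $\mathbb E\tau=\log i/\eta+O(1)$.

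Copies whose shift is smaller than their length contribute at most $\sum_k kp^k=O(1)$ to $\mathbb EL_i$. Given the letters from position $i$ on, the expected number of $k>\tau$ for which $w_k$ occurs in $S[1,i-1]$ is at most $\sum_{k>\tau}i\pi(w_k)=O(1)$. So $\mathbb EL_i\le\mathbb E\tau+O(1)$.

Now let $K\le i\le n-K$ and $k<\tau$, under the same conditioning. The number of occurrences of $w_k$ in $S[1,i-1]$ has mean $\mu\ge i\pi(w_k)/2$ and variance at most $\mu(1+2\sum_{s\ge1}p^s)$. By Chebyshev's inequality, it vanishes with probability $O(1/\mu)=O(p^{\tau-1-k})$. Summing over $k$ gives $\mathbb EL_i\ge\mathbb E\tau-O(1)$. Summing over $i$ completes the proof. $\square$

The following lemma bounds the cost of the long copies without losing control of $W$. Let $\mathcal B_{h,v}$ be the event that the parameters of Definition 4 take the values $h$ and $v$.

**Lemma 3.** *For every function $\Psi\ge0$,*
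$$\mathbb E\big[\Psi(W)\mathbf 1_{\mathcal B_{h,v}}\big]\le n^{15}e^{-\kappa(h+7v/8)}\;\mathbb E\sup_{|y-W|\le b(h+v)}\Psi(y).$$

*Proof.* The case $h=v=0$ is trivial. Otherwise, by Lemma 1, $U$ is described by a list of $\lfloor5+2v/K\rfloor$ intervals with their shifts, with repetitions allowed. There are at most $n^{15+6v/K}\le n^{15}e^{\kappa v/8}$ lists.

Fix a list whose intervals cover $h+v$ positions, and condition on the letters at the other positions. At most one completion $x$ makes all the listed intervals copies with the listed shifts. Its conditional probability is at most $p^{h+v}$. Moreover, $|W(x)-W(S)|\le b(h+v)$ for every completion $S$. Take expectations and sum over the lists. $\square$

We next study the short copies. Regard a pair $z=(x,x')$ of strings as having the $n$ coordinates $(x[j],x'[j])$, and let $\operatorname{dist}$ count the coordinates in which two pairs differ. Put
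$$A_j(z)=W(x)-W\big(x[1,j-1]\,x'[j]\,x[j+1,n]\big),$$
$$B_j(z)=W\big(x[1,j]\,x'[j+1,n]\big)-W\big(x[1,j-1]\,x'[j,n]\big).$$
These are integers of absolute value at most $b$. In probability statements, $z=(S,S')$, where $S'$ is an independent random string.

**Lemma 4.** *There is a set of pairs, called good, of probability at least $1-e^{-K^2/2}$ with the following property. If $z$ is good and $\tilde z$ is arbitrary, then $A_j(z)=A_j(\tilde z)$ and $B_j(z)=B_j(\tilde z)$ for all but $O(K^6\operatorname{dist}(z,\tilde z))$ indices $j$.*

*Proof.* Both quantities have the form $W(y_j(x[j]))-W(y_j(x'[j]))$, where
$$y_j(a)=x[1,j-1]\,a\,x''[j+1,n].$$
Here $x''=x$ for $A_j$, and $x''=x'$ for $B_j$. We treat the two choices together.

For a short word $w$, let $O_j(w)$ count its occurrences in $y_j(a)$ that avoid position $j$. This does not depend on $a$. Say that $w$ *fits at* $j$ if, for some $a$, it has an occurrence in $y_j(a)$ containing position $j$. Let $\Phi(w)$ be the number of positions at which $w$ fits. Call $z$ good if, for both choices of $x''$, all $j$ and all short $w$,
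$$O_j(w)\ge \frac{n\pi(w)}4-K^3,\qquad \Phi(w)\le \frac{2Kn\pi(w)}q+K^4. \tag{4}$$

The variable $O_j(w)$ is a sum of at least $n/2$ indicators of mean $\pi(w)$. Grouping their starting points modulo $K$ splits it into $K$ binomial variables. Similarly, $\Phi(w)$ is at most a sum of at most $Kn$ indicators, one for each $j$ and each placement of $w$ over $j$. Each has mean at most $\pi(w)/q$. Grouping by the placement and by $j$ modulo $K$ gives at most $K^2$ binomial variables. By (2) with $r=K^2$, the probability that (4) fails anywhere is $O(nK^2\sigma^Ke^{-K^2})\le e^{-K^2/2}$.

Let $z$ be good, and let $\tilde z$ differ from it on the set $\Delta$. Discard the at most $2K|\Delta|$ indices at distance less than $K$ from $\Delta$. For each remaining $j$ and each $a$, the short words occurring over $j$ in $y_j(a)$ are the same for both pairs.

The number of distinct short substrings of $y_j(a)$ is
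$$\#\{w:O_j(w)>0\}+\#\{w:O_j(w)=0,\ w\text{ occurs over }j\text{ in }y_j(a)\}.$$
The first term cancels in $A_j$ and in $B_j$. So these can change only if some word $w$ fitting at $j$ has $O_j(w)=0$ for exactly one of the two pairs.

Let $M(w)$ count the occurrences of $w$ that meet $\Delta$ in the four strings of $z$ and $\tilde z$. The two values of $O_j(w)$ differ by at most $M(w)$. Hence a word as above has $M(w)\ge1$ and $O_j(w)\le M(w)$. By (4), it fits at only $O(K^4M(w))$ positions of $z$. Since $\sum_wM(w)\le4K^2|\Delta|$, the lemma follows. $\square$

**Lemma 5.** *We have $V=\tilde O(n)$ and $n=\tilde O(V)$.*

*Proof.* By Observation 2(ii) we may replace $V$ by $\operatorname{Var}W$. The upper bound then follows from (1).

Let $z^i$ be $z$ with $S[i]$ and $S'[i]$ exchanged. For $i\ne j$ put $\Gamma_{ij}=A_j(z)-A_j(z^i)$. This is symmetric in $i$ and $j$. By Lemma 4, if $z$ is good, each row and column of $\Gamma$ has $O(K^6)$ nonzero entries.

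Let $W=\sum_{G\subseteq[1,n]}W_G$ be the orthogonal Hoeffding decomposition [6], in which $W_G$ depends only on the letters in $G$ and has mean zero in each of them. Then
$$E_1:=\sum_G|G|\,\mathbb EW_G^2=\frac12\sum_j\mathbb EA_j^2,\qquad E_2:=\sum_G|G|(|G|-1)\,\mathbb EW_G^2=\frac14\sum_{i\ne j}\mathbb E\Gamma_{ij}^2 .$$
Both are $\tilde O(n)$. The Cauchy–Schwarz inequality gives $E_1^2\le(E_1+E_2)\operatorname{Var}W$, so it suffices to show that $n=\tilde O(E_1)$. We claim that
$$\mathbb P(\Gamma_{ij}\ne0)=\Omega(1/n)\qquad\text{if } i>2K \text{ and } i+5K<j\le n-2K. \tag{5}$$
If $\Gamma_{ij}\ne0$, then $A_j(z)\ne0$ or $A_j(z^i)\ne0$. Since $z^i$ is distributed as $z$, the claim gives
$$\Omega(n)\le2\sum_{i\ne j}\mathbb P(\Gamma_{ij}\ne0,\ A_j\ne0)\le O(K^6)\sum_j\mathbb P(A_j\ne0)+o(1)\le O(K^6E_1)+o(1),$$
as required.

To prove (5), let $m=\lfloor\log n/(2\log(1/q))\rfloor$. Let $u$ be the shortest substring ending at $i-1$ with $\pi(u)\le1/(2n)$. Then $\pi(u)\ge q/(2n)$ and $m<|u|<K$. Put $Z_r=[i-r,i+r]\cup[j-r,j+r]$, and consider three conditions, none of which involves $S[i]$ or $S[j]$.

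1. The word $u$ also ends at $j-1$.
2. Every word of length $m$ has an occurrence disjoint from $Z_K$, but $u$ has none.
3. There are no interval $J$ of length $m$ and integer $s\notin\{0,\pm(j-i)\}$ such that $J,J+s\subseteq Z_{2K}$ and $S[r]=S[r+s]$ for all $r\in J$ with $r,r+s\notin\{i,j\}$.

Condition 1 has probability $\mathbb E\pi(u)\ge q/(2n)$. Given the letters in $Z_K$, condition 2 fails with probability at most
$$n\pi(u)+\sigma^me^{-\sqrt n/(2m)}\le\tfrac12+o(1).$$
Here we used $n/(2m)$ or more disjoint intervals of length $m$ outside $Z_K$, and the bound $q^m\ge n^{-1/2}$.

Next we bound the probability that condition 1 holds and condition 3 fails. Fix $k<K$, and let $\tilde S$ be $S$ with $[j-k,j-1]$ overwritten by $S[i-k,i-1]$. Given the letters outside $[j-k,j-1]$, condition 1 holds with $|u|=k$ with probability at most $1/(2n)$, and then $S=\tilde S$.

There are $O(K^2)$ choices of $J$ and $s$, and we may take $s>0$. For each choice, a violation in $\tilde S$ imposes at least $m-2$ equalities between letters of $S$. These equalities form disjoint paths. This is clear if $J$ and $J+s$ lie in the same half of $Z_{2K}$. Otherwise $S[r]$ is equated either with a letter of the right half, used only once, or with $S[r+s-(j-i)]$, where $s\ne j-i$. So the violation has probability at most $p^{m-2}$. The total is $O(K^3p^m/n)=o(1/n)$.

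Thus conditions 1–3 hold together with probability $\Omega(1/n)$. Fix letters $a\ne a'$. Independently, with probability at least $q^4$, we have $S[i]=S[j]=a$ and $S'[i]=S'[j]=a'$. We show that $\Gamma_{ij}\ge1$ when all this happens.

For a short word $w$, let $o_w$ indicate that it has no occurrence avoiding both $i$ and $j$. Let $\alpha_w(c)$ indicate that it occurs over $i$ when the letter $c$ is put there, and define $\alpha'_w(c)$ likewise for $j$. With letters $c,c'$ at $i,j$, the absence of $w$ has indicator $o_w(1-\alpha_w(c))(1-\alpha'_w(c'))$. Therefore
$$\Gamma_{ij}=\sum_wo_w\big(\alpha_w(a)-\alpha_w(a')\big)\big(\alpha'_w(a)-\alpha'_w(a')\big).$$
In a nonzero term, $|w|>m$ by condition 2, and $w$ fits at both $i$ and $j$. By condition 3, any placement over $i$ and any placement over $j$ differ by the shift $j-i$. So both placements are unique, $\alpha_w=\alpha'_w$, and the term equals 1.

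The word $w=ua$ fits at both positions by condition 1. By the same uniqueness, its two differences equal 1. If it had an occurrence avoiding $i$ and $j$, then $u$ would have such an occurrence ending at neither $i-1$ nor $j-1$. By condition 2, this occurrence would meet $Z_K$, and so lie in one half of $Z_{2K}$. Comparing it with the known occurrence of $u$ in that half contradicts condition 3. Hence $o_{ua}=1$ and $\Gamma_{ij}\ge1$. $\square$

Put $\Lambda(\lambda)=\log\mathbb Ee^{\lambda W}$. Let $Q_\lambda$ be the measure on pairs with density $e^{\lambda W(S)-\Lambda(\lambda)}$, and let $\mathbb E_\lambda$ be its expectation.

**Lemma 6.** *For $|\lambda|\le\min(1,\kappa/4)/b$,*
$$\Lambda(\lambda)=\lambda^2V/2+\tilde O(1+|\lambda|^3n).$$
*Moreover, there is a constant $c$ such that, with $\rho(\lambda)=(1+\lambda^2n)\log^cn$,*
$$Q_\lambda\big(|W-\lambda V|\le\rho(\lambda),\ U=\emptyset\big)\ge n^{-3}.$$

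*Proof.* We have $\sum_jB_j=W(S)-W(S')$. Exchanging $S[j]$ and $S'[j]$ changes the sign of $B_j$ and replaces $W$ by $W-A_j$. Hence, as in [4], every function $g$ satisfies
$$\mathbb E[Wg(W)]=\sum_j\mathbb E[g(W)B_j]=\frac12\sum_j\mathbb E\big[(g(W)-g(W-A_j))B_j\big]. \tag{6}$$
In particular, $T=\frac12\sum_jA_jB_j$ has mean $\operatorname{Var}W=V+o(1)$.

We first show that $T$ stays close to $V$ under $Q_\lambda$. By Lemma 4, there is $L=\tilde O(1)$ such that $|T(z)-T(\tilde z)|\le L\operatorname{dist}(z,\tilde z)$ whenever $z$ is good. Take the usual Lipschitz extensions
$$T^+(\tilde z)=\min_{z\text{ good}}\big(T(z)+L\operatorname{dist}(z,\tilde z)\big),\qquad T^-(\tilde z)=\max_{z\text{ good}}\big(T(z)-L\operatorname{dist}(z,\tilde z)\big).$$
Each changes by at most $L$ when one coordinate changes, and each is $\tilde O(n)$. We have $T^-\le T\le T^+$ everywhere, with equality on good pairs. So $\mathbb ET^\pm=V+o(1)$, and (1) gives $\mathbb E|T^\pm-V|=\tilde O(\sqrt n)$.

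Since $\Lambda\ge0$, (1) also gives
$$\operatorname{Ent}Q_\lambda\le\lambda\mathbb E_\lambda W\le|\lambda|b\sqrt{n\operatorname{Ent}Q_\lambda/2}.$$
Thus $\operatorname{Ent}Q_\lambda\le\lambda^2b^2n/2$. Applying (1) to the functions $|T^\pm-V|$, we obtain
$$\mathbb E_\lambda|T-V|\le\mathbb E_\lambda|T^+-V|+\mathbb E_\lambda|T^--V|=\tilde O(\sqrt n+|\lambda|n). \tag{7}$$

Now take $g(y)=e^{\lambda y}\varphi(y)$ with $|\varphi|\le1$. Then
$$g(W)-g(W-A_j)=e^{\lambda W}\Big(\lambda A_j\varphi(W)+O(\lambda^2b^2)+O\big(|\varphi(W)-\varphi(W-A_j)|\big)\Big).$$
Using (6), (7) and $|\lambda|\sqrt n\le1+\lambda^2n$, we get
$$\big|\mathbb E_\lambda[(W-\lambda V)\varphi(W)]\big|\le\tilde O(1+\lambda^2n)+O(b)\sum_j\mathbb E_\lambda|\varphi(W)-\varphi(W-A_j)|. \tag{8}$$
For $\varphi=1$ this says that $\Lambda'(\lambda)=\lambda V+\tilde O(1+\lambda^2n)$. Integration proves the first statement.

For $\varphi(y)=\operatorname{sgn}(y-\lambda V)$, the differences in (8) vanish unless $|W-\lambda V|\le b$. If $c$ is large enough, then $\rho=\rho(\lambda)\ge b$ and
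$$\mathbb E_\lambda|W-\lambda V|\le\rho/4+O(nb)\,Q_\lambda(|W-\lambda V|\le b).$$
Either the last probability is at least $n^{-2}$, or the right side is at most $\rho/2$ and Markov's inequality applies. In both cases $Q_\lambda(|W-\lambda V|\le\rho)\ge n^{-2}$.

Finally, Lemma 3 with $\Psi(y)=e^{\lambda y}$ gives
$$Q_\lambda(U\ne\emptyset)\le\sum_{K<h\le n,\ 0\le v<n}n^{15}e^{-\kappa(h+7v/8)+|\lambda|b(h+v)}\le n^{17}e^{-\kappa K/2}=o(n^{-2}).\qquad\square$$

**Lemma 7.** *There is a constant $C$ such that, for $0\le y\le n\log^{-C}n$ and either sign, both $\mathbb P(\pm W\ge y)$ and $\mathbb P(\pm W\ge y,\ U=\emptyset)$ are of the form*
$$\exp\Big(-\frac{y^2}{2V}+\tilde O\Big(1+\frac{y^3}{n^2}\Big)\Big).$$

*Proof.* We treat the plus sign. For the minus sign, replace $\lambda$ by $-\lambda$. Put $\lambda_1=y/V$. The upper bound follows from $\mathbb P(W\ge y)\le e^{\Lambda(\lambda_1)-\lambda_1y}$ and Lemmas 5 and 6.

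For the lower bound, put $r=3\rho(\lambda_1)$ and $\lambda=(y+r)/V$. If $C$ is large, Lemma 5 shows that $\lambda$ is in the range of Lemma 6 and that $r^2n/V^2=o(1+\lambda_1^2n)$. Since $\lambda^2\le2\lambda_1^2+2r^2/V^2$, it follows that $\rho(\lambda)\le r$. Therefore
$$\mathbb P(y\le W\le y+2r,\ U=\emptyset)\ge n^{-3}e^{\Lambda(\lambda)-\lambda(y+2r)}\ge\exp\Big(-\frac{y^2}{2V}-O(\lambda r)-\tilde O(1+\lambda^3n)\Big).$$
Here $r=\tilde O(1+y^2/n)$ and $\lambda=\tilde O((1+y)/n)$, so both error terms are $\tilde O(1+y^3/n^2)$. $\square$

The last lemma describes the near-minimizers of $F_t$.

**Lemma 8.** *We have $I(t)=F_t(\ell_t)$ and $0\le t-\ell_t^2/2\le t_c$. For every $c$ there is a $C$ such that $F_t(\ell)\le I(t)+\log^cn$ implies*

(a) *$\ell\le\log^Cn$, if $t\le t_c-n^{1/3}\log^Cn$;*

(b) *$|\ell-\ell_t|\le(1+\sqrt{n/t})\log^Cn$, if $t\ge t_c+n^{1/3}\log^Cn$.*

*Proof.* By Lemma 5, $\sqrt{t_c}$ is within a polylogarithmic factor of $n^{1/3}$. For $\ell\le\sqrt{2t}$,
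$$F_t(\ell)-F_t(0)=\kappa\ell\Big(1-\frac{4t\ell-\ell^3}{8\kappa V}\Big)\ge\kappa\ell\big(1-(t/t_c)^{3/2}\big), \tag{9}$$
with equality at $\ell=\sqrt{4t/3}$. Beyond $\sqrt{2t}$ the function $F_t$ has slope $\kappa$, so the lower bound holds for all $\ell$.

Let $t\le t_c$. By (9), zero is a minimizer. For $\ell\le\kappa V/t_c$ we have
$$F_t(\ell)-F_t(0)\ge\kappa\ell-\frac{t\ell^2}{2V}\ge\frac{\kappa\ell}2.$$
For $\ell>\kappa V/t_c=\Theta(\sqrt{t_c})$, (9) gives the lower bound $\Omega((t_c-t)/\sqrt{t_c})$. This proves (a).

Let $t>t_c$. On $[0,\sqrt{2t}]$ we have $F_t'(\ell)=\kappa-\ell(t-\ell^2/2)/V$. The function $\ell(t-\ell^2/2)$ is unimodal there, vanishes at both ends, and exceeds $\kappa V$ at $\sqrt{4t/3}$. So $F_t$ first increases, then decreases until $\ell_t\in(\sqrt{4t/3},\sqrt{2t})$, and then increases. The equality case of (9) gives
$$F_t(0)-F_t(\ell_t)=\Omega\big((t-t_c)/\sqrt{t_c}\big).$$
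Hence $\ell_t$ is the minimizer, and $t-\ell_t^2/2=\kappa V/\ell_t\le t_c/3$.

On $[\sqrt t,\sqrt{2t}]$ we have $F_t''\ge t/(2V)$, and therefore
$$F_t(\ell)-I(t)\ge\frac{t(\ell-\ell_t)^2}{4V}. \tag{10}$$
In particular, $F_t(\sqrt t)-I(t)=\Omega(\sqrt{t_c})$. On $[0,\sqrt t]$ the minimum of $F_t$ is at an endpoint, so in case (b) this interval contains no near-minimizer. Now (b) follows from (10) and the slope $\kappa$ beyond $\sqrt{2t}$. $\square$

*Proof of Theorem 1.* The bounds on $V$ are Lemma 5. By Observation 1,
$$\mathbb EN-N=W+R_1-\mathbb ER_1,\qquad 0\le\mathbb ER_1\le1 .$$
So the event in (b) implies $-W\ge t-1$, and it holds whenever $-W\ge t$ and $U=\emptyset$. Lemma 7 proves (b).

For the lower bound on the probability in (a), let $a$ be a letter of probability $p$, and put $k=\lceil\ell_t\rceil+4b$. If $k\ge n$, the string $a^n$ lies in $\mathcal E_t$ and has probability at least $p^k\ge e^{-I(t)-\tilde O(1)}$.

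Otherwise, let $S^*$ be $S$ with its first $k$ letters overwritten by $a$. Its law is that of $S$ conditioned on an event of probability $p^k$. The interval $[2,k]$ is a copy in $S^*$, so
$$W(S^*)+R_1(S^*)\ge W(S)-bk+\frac{(k-K-1)^2}2\ge W(S)+\frac{\ell_t^2}2+1 .$$
Since $0\le t-\ell_t^2/2\le t_c=\tilde O(n^{2/3})$, Lemma 7 gives
$$\mathbb P(\mathcal E_t)\ge p^k\,\mathbb P\big(W\ge t-\ell_t^2/2\big)\ge e^{-I(t)-\tilde O(1)}. \tag{11}$$

For the upper bound, fix $h$ and $v$, and put
$$\ell=h+3v/4+2b,\qquad y=t-\ell^2/2 .$$
By Lemma 1, on $\mathcal E_t\cap\mathcal B_{h,v}$ we have $W\ge t-(h+3v/4)^2/2\ge y+b(h+v)$. Lemma 3 yields
$$\mathbb P(\mathcal E_t\cap\mathcal B_{h,v})\le e^{-\kappa\ell-\kappa v/8+\tilde O(1)}\,\mathbb P(W\ge y).$$
Let $y_0=V^{2/3}\log n$. If $y\le y_0$, then Lemma 7, or the trivial bound when $y<0$, gives
$$\mathbb P(\mathcal E_t\cap\mathcal B_{h,v})\le e^{-F_t(\ell)-\kappa v/8+\tilde O(1)}. \tag{12}$$
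If $y>y_0$, Lemma 6 with $\lambda=y_0/V$ gives $\mathbb P(W\ge y)\le e^{-yy_0/(2V)+\tilde O(1)}$. Here
$$\frac{yy_0}{2V}\ge\frac12\sqrt y\,\log^{3/2}n\ge\kappa\sqrt{2y}+n^{1/4}.$$
Also $\kappa\ell+\kappa\sqrt{2y}\ge\kappa\sqrt{2t}=F_t(\sqrt{2t})\ge I(t)$. So in this case
$$\mathbb P(\mathcal E_t\cap\mathcal B_{h,v})\le e^{-I(t)-n^{1/4}+\tilde O(1)}. \tag{13}$$
Summing (12) and (13) over the $O(n^2)$ pairs $(h,v)$ proves (a). $\square$

*Proof of Theorem 2.* Divide (12) and (13) by the lower bound (11), and sum over the exceptional pairs $(h,v)$. For a large enough constant $c$, with conditional probability at least $1-1/n$,
$$v\le\log^cn\qquad\text{and}\qquad F_t(h+3v/4+2b)\le I(t)+\log^cn .$$
On this event, $H$ differs from $h+3v/4+2b$ by at most $K+v+2b=\tilde O(1)$. Both statements now follow from Lemma 8, after enlarging $C$. $\square$
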